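\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\hat{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Lm}{\mathsf{L}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Dimension-free Self-restricting Noise:\\ Relative Entropy Lower Bounds at All Times Under Strong Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
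\maketitle

\begin{abstract}
A Hamiltonian can carry noise into degrees of freedom that a dissipator would leave alone. Strong dissipation slows this process, an effect that LaRacuente named self-restricting noise and quantified up to a finite timescale, with constants depending on the dimension and the input. We prove a version with absolute constants that holds at all times. Consider a finite-dimensional system whose dissipator has complete modified logarithmic Sobolev constant $\lambda_0$ and fixes the decoherence-free states of the full evolution, which include a full-rank state. If the Hamiltonian $H$ satisfies $\lambda_0\geq 8\|H\|_\infty$, then every input fixed by the dissipator keeps at least a fraction $10^{-3}\exp(-48\|H\|_\infty^2t/\lambda_0)$ of its relative entropy to the decoherence-free subspace. Arbitrary finite-dimensional auxiliary systems are allowed. The precise form of our rate is within a factor $3/2$ of optimal. We reach the optimal rate when the prefactor may depend on a subalgebra index, and we find the optimal order of the initial loss. The proofs rest on a dimension-free strong damping estimate in the completely positive order.
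\end{abstract}

\section{Introduction}
How long a noisy quantum system stores information depends both on the noise and on the dynamics that move information into its reach. In the Markovian setting, the two are combined in a Lindbladian $\L(\rho)=i[H,\rho]+\S(\rho)$, which generates a quantum Markov semigroup (QMS) $\Phi^t=e^{-t\L}$. On its own, the dissipator $\S$ drives states toward its fixed points, the range of a conditional expectation $\E_0$. Its speed is measured by the complete modified logarithmic Sobolev inequality (CMLSI) \cite{GJL}. We say that $\S$ has $\lambda_0$-CMLSI, for $\lambda_0>0$, when
\[ D(e^{-t\S}(\rho)\|\E_0(\rho))\leq e^{-\lambda_0t}D(\rho\|\E_0(\rho)) \]
for all $t\geq0$ and all densities $\rho$, including joint states with a finite-dimensional auxiliary system on which the maps act trivially. Here $D$ is the relative entropy. Once $H$ is included, states approach a decoherence-free subspace whose projection $\E$ typically has smaller range than $\E_0$.

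Upper bounds on the remaining relative entropy are well developed. CMLSI holds in finite dimension under GNS detailed balance \cite{GR,GJLL}. For unital semigroups with a Hamiltonian part, LaRacuente proved exponential decay at each finite timescale \cite[Theorem 1.2]{LaR}. Gao and Guo have since characterized CMLSI by the GNS spectral gap \cite{GGa}, and obtained complete entropy contraction with a logarithmic index loss for faithful invariant states, without unitality or detailed balance \cite{GGb}.

We study the opposite bound, which guarantees that information survives. The self-restricting noise theorem \cite[Theorem 1.3]{LaR} bounds the decay rate of $D(\Phi^t\E_0(\rho)\|\Phi^t\E(\rho))$ by a multiple of $\|H\|_\infty^2/\lambda_0$, so that stronger noise gives slower decay. It applies at times up to order $\lambda_0/\|H\|_\infty^2$, and hence does not constrain the eventual rate. Its proof passes through trace distance, which makes its constants depend on the input and on the dimension or subalgebra indices. Our main result has absolute constants and, for strong damping, covers all times. It also replaces $\|H\|_\infty^2$ by the conditional variance
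\begin{equation}\label{eq:v}
v^2:=\big\|\E_0^*(H^2)-\E_0^*(H)^2\big\|_\infty\leq\|H\|_\infty^2 .
\end{equation}

\begin{theorem}[Introduction Version of Theorem \ref{thm:main}]\label{thm:intro}
Let $\L=i[H,\cdot]+\S$ generate a finite-dimensional QMS $(\Phi^t)$, where $\S$ has $\lambda_0$-CMLSI toward its fixed point conditional expectation $\E_0$, and $v>0$. Assume that the decoherence-free subspace projection $\E$ fixes a full-rank density and that $\E\E_0=\E_0\E=\E$. For any density $\rho$ on the system and a finite-dimensional auxiliary system, and any $t>0$, let
\[ D_t:=D(\Phi^t\E_0(\rho)\|\Phi^t\E(\rho)),\qquad s:=v^2t/\lambda_0 . \]
\begin{enumerate}
\item For every $\lambda_0$, we have $D_t\geq\big(1-36s-32s\ln(1+\tfrac1{4s})\big)D_0$.
\item If $\lambda_0\geq8v$, then
\[ D_t\geq\max\Big\{\frac{e^{-3\lambda_*t/2}}{1000},\ \frac{e^{-\lambda_*t}}{2C_{cb}(\E_0\|\E)}\Big\}D_0,\qquad
\lambda_*:=\frac{\lambda_0-\sqrt{\lambda_0^2-64v^2}}{2}\leq\frac{32v^2}{\lambda_0}, \]
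where $C_{cb}$ is the complete Pimsner--Popa index. In particular, $D_t\geq10^{-3}e^{-48s}D_0$.
\end{enumerate}
\end{theorem}
The hypotheses on $\E$ are those used in \cite{LaR}, and they hold automatically for unital semigroups (Remark \ref{rem:unital}). For $\lambda_0\geq8v$, the two parts combine to give
\begin{equation}\label{eq:combined}
D_t\geq\exp\big(-c\,s\ln(e+1/s)\big)D_0
\end{equation}
with an absolute constant $c$. Example \ref{ex:qubit} shows that this dependence on $s$ is optimal up to the value of $c$. It also shows that no bound with a time-independent prefactor has a rate below $\lambda_*$. We do not know whether the factor $3/2$ is necessary when the prefactor is absolute. The technical version needs only a GNS spectral gap in place of CMLSI, and it allows time-dependent Hamiltonians.

The main ingredient is a strong damping estimate that makes no assumption on $\E$.
\begin{prop}[Introduction Version of Proposition \ref{prop:cp}]\label{prop:intro}
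Let $\L=i[H,\cdot]+\S$ act in finite dimension, where $\S$ has $\lambda_0$-CMLSI toward a fixed point conditional expectation $\E_0$ with a full-rank fixed density. Let $R^t$ be the unitary evolution generated by $\E_0^*(H)$. For all $t\geq0$,
\[ \|\E_0\Phi^t\E_0-R^t\E_0\|_\Diamond\leq8v^2t/\lambda_0 . \]
If $\lambda_0\geq4v$, there is also an operator $w_t$, with all singular values at least $e^{-4v^2t/\lambda_0}$, for which $\E_0\Phi^t\E_0-w_t\E_0(\cdot)w_t^*$ is completely positive.
\end{prop}
The second statement remains informative long after the norm bound has become trivial.

Strong damping limits have mostly been studied in norm \cite{ZCV,PEPS,BFNPY,GYSH}. Closest to our setting, Carlen, Huse and Lebowitz \cite{CHL} determine the leading behavior of mixing times as the strength of a fixed boundary dissipator tends to infinity. Their error bounds are in trace norm, with constants that depend on that dissipator. Hypocoercivity methods give convergence rates in $L^2$ norms \cite{LiLu}. Theorem \ref{thm:intro} may also be read as a reverse data processing inequality. Such inequalities generally fail when both arguments range over all states \cite{BGSW}, so some restriction on the pair of states is needed.

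\section{Background and Notations}
All systems are finite-dimensional, and logarithms are natural. We write $\langle Y,Z\rangle=\tr(Y^*Z)$ and take adjoints of superoperators in this inner product. Left and right multiplication by $x$ are $\Lm_x$ and $\Rm_x$, and $\Ad_x(Y)=xYx^*$. The relation $\Psi\geq_{cp}\Theta$ means that $\Psi-\Theta$ is completely positive, and $C_{cb}(\E_0\|\E)$ is the least $C$ with $C\E\geq_{cp}\E_0$. The binary entropy is $h$, and $Y_+$ and $Y_-$ are the positive and negative parts of a Hermitian $Y$.

A conditional expectation with a full-rank fixed density has the block form
\[ \E_0(Y)=\bigoplus_i\tr_{B_i}(P_iYP_i)\otimes\tau_i , \]
where the Hilbert space is $\bigoplus_iA_i\otimes B_i$, the $P_i$ are the block projections, and the $\tau_i$ are full-rank densities \cite[Section 2.1]{GR}. Let $\F_0$ be the range of $\E_0$, and let $\N_0=\bigoplus_i\mathbb{B}(A_i)\otimes\id$ be the range of $\E_0^*$. Both maps are $\N_0$-bimodule maps. For each full-rank density $\sigma\in\F_0$, the block form gives
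\begin{equation}\label{eq:ce}
\E_0\Lm_\sigma=\Lm_\sigma\E_0^*,\quad \E_0\Rm_\sigma=\Rm_\sigma\E_0^*,\quad \F_0=\sigma\N_0=\N_0\sigma,\quad \sigma^{-1/2}\N_0\sigma^{1/2}=\N_0 .
\end{equation}
Every other full-rank density in $\F_0$ equals $n\sigma n^*$ for an invertible $n\in\N_0$.

Throughout, $\S$ is a Lindbladian with $\S\E_0=\E_0\S=0$. The algebra $\N_0$ is then fixed pointwise by $e^{-t\S^*}$ and so lies in its multiplicative domain \cite{Choi}. Hence $\S$ is also an $\N_0$-bimodule map. The decoherence-free subspace projection $\E$ is an idempotent channel that commutes with every $\Phi^t$ and on whose range $\Phi^t$ acts unitarily.

\subsection{Comparing States by Quadratic Forms}
For full-rank $\sigma,\omega$ and $r>0$, define the positive quadratic form
\begin{equation}\label{eq:Q}
Q^r_{\sigma,\omega}(Y):=\langle Y,(\Lm_\sigma+r\Rm_\omega)^{-1}Y\rangle=\max_T\big\{2\re\langle T,Y\rangle-\tr(\sigma TT^*)-r\tr(\omega T^*T)\big\}.
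\end{equation}
It is non-increasing in $\sigma$, $\omega$ and $r$. The Kadison--Schwarz inequality gives $Q^r_{\Psi(\sigma),\Psi(\omega)}(\Psi(Y))\leq Q^r_{\sigma,\omega}(Y)$ for each channel $\Psi$ that maps $\sigma$ and $\omega$ to full-rank densities \cite{LR}. Splitting the maximum into two gives
\begin{equation}\label{eq:split}
Q^r_{\sigma,\omega}(Z_1+Z_2)\leq\|\sigma^{-1/2}Z_1\|_2^2+r^{-1}\|Z_2\omega^{-1/2}\|_2^2 .
\end{equation}
For full-rank densities, we use the representation of Lesniewski and Ruskai \cite{LR},
\begin{equation}\label{eq:LR}
D(\rho\|\sigma)=\int_0^\infty Q^r_{\sigma,\rho}(\rho-\sigma)\frac{dr}{(1+r)^2}.
\end{equation}
Frenkel's formula \cite[Theorem 6]{Fr} states that $D(\rho\|\sigma)=\int_{\mathbb R}\tr((1-x)\rho+x\sigma)_-\frac{dx}{|x|(x-1)^2}$ for densities $\rho,\sigma$. Keeping only $x>1$ and substituting $u=x/(x-1)$ yields
\begin{equation}\label{eq:frenkel}
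\int_1^\infty\tr(\rho-u\sigma)_+\frac{du}{u}\leq D(\rho\|\sigma).
\end{equation}

The Bogoliubov--Kubo--Mori (BKM) norm is given by $\|Y\|_\omega^2:=\int_0^\infty Q^r_{\omega,\omega}(Y)\frac{dr}{1+r}$. In an eigenbasis of $\omega$, this equals $\sum_{i,j}|Y_{ij}|^2\frac{\ln\omega_i-\ln\omega_j}{\omega_i-\omega_j}$. By Equation \eqref{eq:Q}, $\|Y\|_\omega^2$ is convex, non-increasing and homogeneous of degree $-1$ in $\omega$. For full-rank $\sigma$ and $X=\rho-\sigma$, the function $F(\theta)=D(\sigma+\theta X\|\sigma)$ satisfies $F(0)=F'(0)=0$ and $F''(\theta)=\|X\|^2_{\sigma+\theta X}$ on $[0,1)$.

We recall two consequences. If $\rho\leq C\sigma$, then $(1-\theta)\sigma\leq\sigma+\theta X\leq C\sigma$, so Taylor's formula gives, as in \cite[Lemma 2.2]{GR},
\begin{equation}\label{eq:bkm}
\frac1{2C}\|\rho-\sigma\|_\sigma^2\leq D(\rho\|\sigma)\leq\|\rho-\sigma\|_\sigma^2 .
\end{equation}
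Next, $(1-\theta)F''(\theta)=\|X\|^2_{\sigma+\theta\rho/(1-\theta)}$ is non-increasing, with integral $F(1)$ over $[0,1]$. Chebyshev's integral inequality with the non-increasing weight $(\frac12-\theta)_+/(1-\theta)$ gives $F(\frac12)\geq\frac{1-\ln2}2F(1)$. Therefore
\begin{equation}\label{eq:mid}
D(\rho\|\sigma)\leq7D\big(\tfrac{\rho+\sigma}2\big\|\sigma\big).
\end{equation}
This is a case of an inequality of Gao and Zhao, recalled in \cite[Lemma 2.4]{GGb}.

\subsection{Decay Under the Dissipator Alone}
We say that $\S$ has \emph{GNS gap at least} $g>0$ if, for some full-rank density $\sigma_0\in\F_0$,
\begin{equation}\label{eq:gap}
\|\sigma_0^{-1/2}e^{-t\S}(Y)\|_2\leq e^{-gt}\|\sigma_0^{-1/2}Y\|_2\qquad\text{whenever }\E_0(Y)=0\text{ and }t\geq0 .
\end{equation}
No symmetry of $\S$ is required. The property passes to $\S\otimes\Id$: choose the auxiliary state completely mixed and apply Equation \eqref{eq:gap} to each matrix block.

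A \emph{weight at} $\sigma$ is a superoperator $J=\alpha\Lm_\sigma+\beta\Rm_\sigma$ with $\alpha,\beta\geq0$ not both zero. It defines the inner product $\langle Y,Z\rangle_J:=\langle Y,J^{-1}Z\rangle$, with norm $\|\cdot\|_J$. The next Lemma is essentially contained in the work of Wirth \cite{Wi} and Gao and Guo \cite{GGa}. We prove it in the form that we need.

\begin{lemma}\label{lem:gap}
If $\S$ has $\lambda_0$-CMLSI toward $\E_0$, then it has GNS gap at least $\lambda_0/2$. If $\S$ has GNS gap at least $g$, then for every weight $J$ at a full-rank density $\sigma\in\F_0$, the projection $\E_0$ is orthogonal for $\langle\cdot,\cdot\rangle_J$, and
\[ \re\langle Y,\S(Y)\rangle_J\geq g\|Y-\E_0(Y)\|_J^2\quad\text{for all }Y. \]
\end{lemma}
\begin{proof}
Let $\E_0(Y)=0$. Add an auxiliary qubit, and set $\sigma_\epsilon=\sigma_0\otimes\operatorname{diag}(1,\epsilon)/(1+\epsilon)$ and $X=Y\otimes|0\rangle\langle1|+Y^*\otimes|1\rangle\langle0|$. Expanding CMLSI at $\sigma_\epsilon+\theta X$ to second order in $\theta$ gives $\|e^{-t\S}(X)\|^2_{\sigma_\epsilon}\leq e^{-\lambda_0t}\|X\|^2_{\sigma_\epsilon}$. By the eigenbasis formula, $\|X\|^2_{\sigma_\epsilon}/(2\ln(1/\epsilon))\to\|\sigma_0^{-1/2}Y\|_2^2$ as $\epsilon\to0$. The same limit holds with $e^{-t\S}(Y)$ in place of $Y$, which proves the first claim.

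By Equation \eqref{eq:ce}, $\E_0J=J\E_0^*$, so $\E_0$ is orthogonal. Write $\sigma=n\sigma_0n^*$ with $n\in\N_0$ invertible. Then $\|\sigma^{-1/2}Y\|_2=\|\sigma_0^{-1/2}n^{-1}Y\|_2$, and $\Lm_{n^{-1}}$ commutes with $\S$ and $\E_0$. Hence $G:=e^{-t\S}(\Id-\E_0)$ has norm at most $e^{-gt}$ for $J=\Lm_\sigma$. Replacing $Y$ by $Y^*$ gives the same for $J=\Rm_\sigma$. This norm bound is equivalent to $GJG^*\leq e^{-2gt}J$, which is linear in $J$. It therefore holds for every weight. Differentiating at $t=0$ completes the proof.
\end{proof}

\section{Main Results and Proofs}\label{sec:main}
In this Section, $\S$ has GNS gap at least $g$. The Hamiltonian $H[t]$ may depend continuously on time, and $\Phi^t$ solves $\frac d{dt}\Phi^t=-(i[H[t],\cdot]+\S)\Phi^t$ with $\Phi^0=\Id$. Let $H_0[t]:=\E_0^*(H[t])$. We fix $v>0$ such that $\|\E_0^*(H[t]^2)-H_0[t]^2\|_\infty\leq v^2$ for all $t$. For $0<b\leq g/2$, define
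\begin{equation}\label{eq:mu}
\mu(b):=\frac{g-\sqrt{g^2-4b^2}}2=\frac{2b^2}{g+\sqrt{g^2-4b^2}}\leq\frac{2b^2}g .
\end{equation}

We first remove the Zeno dynamics. Let $U_t\in\N_0$ be the unitary solution of $\dot U_t=-iH_0[t]U_t$ with $U_0=\id$, and set
\[ R^t:=\Ad_{U_t},\quad V[t]:=U_t^*(H[t]-H_0[t])U_t,\quad\tilde\Phi^t:=(R^t)^{-1}\Phi^t,\quad\Psi_t:=\E_0\tilde\Phi^t\E_0 . \]
By the bimodule property, $R^t$ commutes with $\S$ and $\E_0$. Suppressing the time argument of $V$, we have
\begin{equation}\label{eq:frame}
\frac d{dt}\tilde\Phi^t=-\big(\S+i(\Lm_V-\Rm_V)\big)\tilde\Phi^t,\qquad\E_0^*(V)=0,\qquad\|\E_0^*(V^2)\|_\infty\leq v^2 .
\end{equation}
We call a full-rank density $\sigma$ \emph{undamped} if $\Phi^t(\sigma)\in\F_0$ for all $t\geq0$. When $\E_0$ is unital, the completely mixed state is undamped for every Hamiltonian.

\begin{lemma}\label{lem:coupling}
We have $\E_0\Lm_V\E_0=\E_0\Rm_V\E_0=0$. Let $\sigma\in\F_0$ be a full-rank density.
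\begin{enumerate}
\item For $J=\Rm_\sigma$, the map $\Lm_V$ is self-adjoint in $\langle\cdot,\cdot\rangle_J$, and $\Lm_V\E_0$ has norm at most $v$.
\item If $\sigma$ is undamped, then $\tilde\Phi^t(\sigma)=\sigma$ for all $t$. In this case, the conclusion of part 1 holds for both $\Lm_V$ and $\Rm_V$, and for every weight $J$ at $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\in\N_0$, Equation \eqref{eq:ce} gives $\E_0(Vn\sigma)=\E_0^*(V)n\sigma=0$. Hence $\E_0\Lm_V\E_0=0$, and right multiplication is treated in the same way.

Suppose that $\sigma$ is undamped. Then $\sigma_t:=\tilde\Phi^t(\sigma)$ and its derivative lie in $\F_0$, and $\S(\sigma_t)=0$. Thus $\dot\sigma_t=-i[V,\sigma_t]=-i\E_0([V,\sigma_t])=0$. It follows that $\sigma_t=\sigma$ and that $V[t]$ commutes with $\sigma$ at all times.

In both parts, $\Lm_V$ therefore commutes with $J$ and is self-adjoint in $\langle\cdot,\cdot\rangle_J$. Since $\E_0J=J\E_0^*$, each $Y\in\F_0$ equals $J(n)$ for some $n\in\N_0$, and
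\[ \|Y\|_J^2=\alpha\tr(\sigma nn^*)+\beta\tr(\sigma n^*n),\qquad\|VY\|_J^2=\alpha\tr(V\sigma Vnn^*)+\beta\tr(\sigma n^*V^2n). \]
The last trace equals $\tr(\sigma n^*\E_0^*(V^2)n)\leq v^2\tr(\sigma n^*n)$. This proves part 1, where $\alpha=0$.

In part 2, $\E_0(V\sigma V)=\E_0(\sigma V^2)=\sigma\E_0^*(V^2)$. This product is Hermitian, so its factors commute and it is at most $v^2\sigma$. Hence $\tr(V\sigma Vnn^*)=\tr(\E_0(V\sigma V)nn^*)\leq v^2\tr(\sigma nn^*)$. The claim for $\Rm_V$ follows from the map $Y\mapsto Y^*$, which exchanges $\alpha$ with $\beta$.
\end{proof}

Lemmas \ref{lem:gap} and \ref{lem:coupling} verify the hypotheses of an elementary Hilbert space estimate, Lemma \ref{lem:hilbert} in the appendix. We first apply it to Equation \eqref{eq:frame}, with $P=\E_0$, $A=\Lm_V-\Rm_V$, $b=2v$ and the weight $\Lm_\sigma+r\Rm_\sigma$. This gives the following.

\begin{cor}\label{cor:L2}
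Let $g\geq4v$, let $\sigma$ be undamped, and set $\lambda_*:=2\mu(2v)=g-\sqrt{g^2-16v^2}$. For all $Y\in\F_0$, $r>0$ and $t\geq0$,
\[ Q^r_{\sigma,\sigma}(\Psi_t(Y))\geq e^{-\lambda_*t}Q^r_{\sigma,\sigma}(Y),\qquad\text{and hence}\qquad\|\Psi_t(Y)\|^2_\sigma\geq e^{-\lambda_*t}\|Y\|_\sigma^2 . \]
\end{cor}
Converting this to relative entropy by Equation \eqref{eq:bkm} costs a factor that can be exponential in the number of qubits. To avoid that cost, we need separate control of the part of $\rho$ that is much larger than $\sigma$. The next Subsection provides it.

\subsection{Strong Damping in the Completely Positive Order}
We let the Hamiltonian act on one side of the density only. Equations of this kind are used to compute overlaps between the joint system and environment states of two different evolutions \cite{GM}. Here such an equation produces a Kraus operator of $\Psi_t$.

\begin{prop}[Technical Version of Proposition \ref{prop:intro}]\label{prop:cp}
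For each $t>0$ there is a $w\in\N_0$ with the following properties, where $\delta:=v^2t/g$.
\begin{enumerate}
\item $\Psi_t\geq_{cp}\Ad_w\E_0$.
\item $\|w-\id\|_\infty\leq\delta$. If $g\geq2v$, then $w$ is invertible and $\|w^{-1}\|_\infty\leq e^{\mu(v)t}$.
\item For every undamped $\sigma$, the bounds of part 2 also hold for $\sigma^{-1/2}w\sigma^{1/2}$.
\item $\|\Psi_t-\E_0\|_\Diamond\leq4\delta$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\Theta_t$ solve $\dot\Theta_t=-(\S+i\Lm_V)\Theta_t$ with $\Theta_0=\Id$. It commutes with right multiplication by $\N_0$. Fix a full-rank density $\sigma_0\in\F_0$, and define $w\in\N_0$ by $\E_0\Theta_t(\sigma_0)=w\sigma_0$. Since $\F_0=\sigma_0\N_0$,
\begin{equation}\label{eq:w}
\E_0\Theta_t(Y)=wY\quad\text{for all }Y\in\F_0 .
\end{equation}

Add a control qubit, and consider the Lindbladian $\Id\otimes\S+i[\,|1\rangle\langle1|\otimes V,\cdot\,]$. Its evolution is completely positive. It acts by $e^{-t\S}$ on the $(0,0)$ block, by $\Theta_t$ on the $(1,0)$ block, and by $\tilde\Phi^t$ on the $(1,1)$ block. Let $\rho=\E_0(\rho)$ be a density, possibly on a system extended by an auxiliary space. Evolve the positive matrix with all four blocks equal to $\rho$, and then apply $\E_0$ to each block. By Equation \eqref{eq:w}, the result is
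\[ \begin{pmatrix}\rho&\rho w^*\\ w\rho&\Psi_t(\rho)\end{pmatrix}\geq0 . \]
Multiplying by the row $(-w,\id)$ on the left and by its adjoint on the right gives $\Psi_t(\rho)\geq w\rho w^*$. This proves part 1.

Next, apply Lemma \ref{lem:hilbert} to $\Theta_t$, with $A=\Lm_V$ and $b=v$. For $J=\Rm_{\sigma_0}$, we have $\|n\sigma_0\|_J=\|n\sigma_0^{1/2}\|_2$. Left multiplication on $\F_0$ is then a faithful $*$-representation of $\N_0$, so $\Lm_a$ has norm $\|a\|_\infty$ for every $a\in\N_0$. Together with Equation \eqref{eq:w}, this proves part 2. For undamped $\sigma$, we may also take $J=\Lm_\sigma$. The isometry $Y\mapsto\sigma^{-1/2}Y$ maps $\F_0$ onto $\N_0\sigma^{1/2}$ with the Hilbert--Schmidt norm. It turns $\Lm_a$ into left multiplication by $\sigma^{-1/2}a\sigma^{1/2}\in\N_0$, which proves part 3.

For part 4, let $a:=w-\id$ and define the completely positive maps
\begin{equation}\label{eq:Gamma}
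\Gamma_-:=\frac1{2\delta}\Ad_{\delta\id-a}\E_0,\qquad\Gamma_+:=(\Psi_t-\Ad_w\E_0)+\Ad_a\E_0+\frac1{2\delta}\Ad_{\delta\id+a}\E_0 .
\end{equation}
Expanding the products shows that $\Psi_t-\E_0=\Gamma_+-\Gamma_-$. Both $\Psi_t$ and $\E_0$ preserve the trace, so $\Gamma_+^*(\id)=\Gamma_-^*(\id)\leq2\delta\id$. Hence $\|\Gamma_\pm\|_\Diamond\leq2\delta$.
\end{proof}
Proposition \ref{prop:intro} follows with $g=\lambda_0/2$ and $w_t=U_tw$, because $\E_0\Phi^t\E_0=R^t\Psi_t$. (If the conditional variance vanishes, then $V=0$ and $\Psi_t=\E_0$.)

\subsection{Reverse Data Processing at Short and Long Times}
At short times, we use the mixing argument of Alicki, Fannes and Winter \cite{AF,Win}. Its usual error term is additive. The next Lemma makes the error proportional to the relative entropy.

\begin{lemma}\label{lem:holevo}
Let $\rho_0,\rho_1$ be densities, let $\rho_x=(1-x)\rho_0+x\rho_1$, and let $\sigma$ be a full-rank density. For $x\in[0,1]$,
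\[ \chi(x):=(1-x)D(\rho_0\|\sigma)+xD(\rho_1\|\sigma)-D(\rho_x\|\sigma)\leq4h(x)\big(D(\rho_0\|\sigma)+D(\rho_1\|\sigma)\big). \]
\end{lemma}
\begin{proof}
The function $\chi$ is continuous, vanishes at $0$ and $1$, and does not depend on $\sigma$. Working on the support of $\rho_{1/2}$, we have $-\chi''(x)=\|\rho_1-\rho_0\|^2_{\rho_x}$ for $0<x<1$. Let $N:=-\chi''(1/2)$. Since $2x(1-x)\rho_{1/2}\leq\rho_x\leq2\rho_{1/2}$,
\[ \frac N2\leq-\chi''(x)\leq\frac N{2x(1-x)}=-\frac N2h''(x). \]
Therefore $Nx(1-x)/4\leq\chi(x)\leq Nh(x)/2$, so $\chi(x)\leq8h(x)\chi(1/2)$. Dropping the term $-D(\rho_{1/2}\|\sigma)$ from $\chi(1/2)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\sigma$ be undamped, let $\rho\in\F_0$ be a density, and set $\eta:=2v^2t/g>0$. Then
\[ D(\Psi_t(\rho)\|\sigma)\geq\big(1-9\eta-8\eta\ln(1+1/\eta)\big)D(\rho\|\sigma). \]
\end{lemma}
\begin{proof}
Take $\Gamma_\pm$ from Equation \eqref{eq:Gamma}, noting that $\eta=2\delta$. Since $\Psi_t(\sigma)=\sigma$, part 3 of Proposition \ref{prop:cp} gives $\Gamma_+(\sigma)=\Gamma_-(\sigma)\leq\eta\sigma$. Thus $B:=\id-\Gamma_\pm^*(\id)/\eta$ and $\tau:=\sigma-\Gamma_\pm(\sigma)/\eta$ are positive, and $\tr\tau=\tr(B\sigma)$. Define
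\[ \Lambda_\pm(Y):=\Gamma_\pm(Y)/\eta+\tr(BY)\,\tau/\tr\tau . \]
If $\tau=0$, then $B=0$ and we omit the last term. The maps $\Lambda_\pm$ are channels that fix $\sigma$. With $x:=\eta/(1+\eta)$,
\[ (1-x)\Psi_t(\rho)+x\Lambda_-(\rho)=(1-x)\rho+x\Lambda_+(\rho). \]
Take the relative entropy to $\sigma$, using convexity on the left and Lemma \ref{lem:holevo} on the right. Since $0\leq D(\Lambda_\pm(\rho)\|\sigma)\leq D(\rho\|\sigma)$,
\[ (1-x)D(\Psi_t(\rho)\|\sigma)+xD(\rho\|\sigma)\geq(1-x-8h(x))D(\rho\|\sigma). \]
Divide by $1-x$, and use $h(x)/(1-x)=\eta\ln(1+1/\eta)+\ln(1+\eta)\leq\eta\ln(1+1/\eta)+\eta$.
\end{proof}

At long times, $\Psi_t$ may be far from the identity on $\F_0$. The next Proposition combines an invertible Kraus operator with a lower bound on quadratic forms. The Kraus operator controls the part of $\rho$ that is much larger than $\sigma$, and the quadratic forms control the rest. Because $\rho$ and $\sigma$ need not commute, we cut $\rho$ at different levels on its left and right, with the left level depending on the parameter $r$ in Equation \eqref{eq:LR}.

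\begin{prop}\label{prop:reverse}
Let $\sigma\in\F_0$ be a full-rank density, and let $\Psi=\Psi\E_0$ be a channel that fixes $\sigma$. Suppose that for some $\kappa,K\geq1$ and some invertible operator $w$:
\begin{enumerate}
\item[(a)] $\Psi\geq_{cp}\Ad_w\E_0$, $\ \|w^{-1}\|_\infty^2\leq\kappa$, and $\Ad_{w^{-1}}(\sigma)\leq\kappa\sigma$;
\item[(b)] $Q^r_{\sigma,\sigma}(Y)\leq KQ^r_{\sigma,\sigma}(\Psi(Y))$ for all $Y\in\F_0$ and $r\in(0,1]$.
\end{enumerate}
Then every density $\rho\in\F_0$ satisfies $D(\rho\|\sigma)\leq1000K\kappa^2D(\Psi(\rho)\|\sigma)$.
\end{prop}
\begin{proof}
It suffices to prove the bound with constant $275$ when $\rho\geq\sigma/2$. Indeed, applying that case to $(\rho+\sigma)/2$, with Equation \eqref{eq:mid} at the input and convexity at the output, gives the constant $7\cdot275/2<1000$ in general.

Assume then that $\rho\geq\sigma/2$, so that also $\tilde\rho:=\Psi(\rho)\geq\sigma/2$. Write
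\[ \tilde D:=D(\tilde\rho\|\sigma),\qquad f(u):=\tr(\rho-u\sigma)_+,\qquad\tilde f(u):=\tr(\tilde\rho-u\sigma)_+ . \]

\emph{Step 1: the large part of $\rho$.} By (a), $\rho\leq\Ad_{w^{-1}}(\tilde\rho)\leq\kappa u\sigma+\Ad_{w^{-1}}((\tilde\rho-u\sigma)_+)$ for all $u>0$. This gives the first of the following inequalities. The second follows from Equation \eqref{eq:frenkel}, since $\tilde f$ is non-increasing:
\begin{equation}\label{eq:tails}
f(\kappa u)\leq\kappa\tilde f(u),\qquad\tilde f(2)\ln2+\int_2^\infty\tilde f(u)\frac{du}u\leq\tilde D .
\end{equation}

\emph{Step 2: an asymmetric decomposition.} We use a variant of the smoothing construction of Datta and Renner \cite{DR}. For $u>0$, let $A_u:=(\rho-u\sigma)_+$ and $M_u:=u\sigma+A_u\geq\rho$, and define
\[ \xi_u:=u\sigma M_u^{-1}\rho^{1/2},\qquad\zeta_u:=A_uM_u^{-1}\rho^{1/2}. \]
Then $\xi_u+\zeta_u=\rho^{1/2}$. We have $M_u^{-1}\rho M_u^{-1}\leq M_u^{-1}$, and $BM_u^{-1}B\leq B$ whenever $0\leq B\leq M_u$. Hence $\xi_u\xi_u^*\leq u\sigma$ and $\zeta_u\zeta_u^*\leq A_u$, which imply
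\begin{equation}\label{eq:xi}
\|\sigma^{-1/2}\xi_u\|_\infty^2\leq u,\qquad\|\zeta_u\|_2^2\leq f(u).
\end{equation}
Fix $r\in(0,1]$, and set $p:=2\kappa$ and $q:=2\kappa/\sqrt r$. Then $\rho-\sigma=Y+Z$, where
\[ Y:=\xi_q\xi_p^*-\sigma,\qquad Z:=\xi_q\zeta_p^*+\zeta_q\rho^{1/2}. \]
Abbreviate $Q:=Q^r_{\sigma,\rho}$, $\tilde Q:=Q^r_{\sigma,\tilde\rho}$ and $Q_0:=Q^r_{\sigma,\sigma}$. By Equations \eqref{eq:split} and \eqref{eq:xi}, $Q(Z)\leq z_r$, where
\[ z_r:=qf(p)+f(q)/r . \]
Since $\E_0$ fixes $\rho$ and $\sigma$, monotonicity under channels gives
\begin{equation}\label{eq:Z}
Q(\E_0(Z))\leq z_r,\qquad\tilde Q(\Psi(Z))\leq z_r .
\end{equation}

\emph{Step 3: the bounded part at the output.} By Equation \eqref{eq:xi},
\[ \|\sigma^{-1/2}Y\sigma^{-1/2}\|_\infty\leq\sqrt{pq}+1\leq\tfrac32\sqrt{pq}. \]
The map $\Ad_{\sigma^{-1/2}}\Psi\Ad_{\sigma^{1/2}}$ is unital and completely positive, so it contracts the operator norm. Thus $\Psi(Y)=\sigma^{1/2}c\,\sigma^{1/2}$ with $\|c\|_\infty\leq\frac32\sqrt{pq}$. Let
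\[ T:=(\Lm_\sigma+r\Rm_\sigma)^{-1}\Psi(Y)=\int_0^\infty e^{-x\sigma}\sigma^{1/2}c\,\sigma^{1/2}e^{-rx\sigma}\,dx . \]
Since $\int_0^\infty\sigma e^{-2rx\sigma}dx=\id/(2r)$, the Cauchy--Schwarz inequality applied to matrix elements of $T$ gives $\|T\|_\infty\leq\|c\|_\infty/(2\sqrt r)$. Therefore $r\|T\|_\infty^2\leq9pq/16$.

Let $m:=Q_0(\Psi(Y))=\langle T,\Psi(Y)\rangle=\tr(\sigma TT^*)+r\tr(\sigma T^*T)$. Use $T/2$ as a test operator in Equation \eqref{eq:Q}. Since $\tilde\rho\leq2\sigma+(\tilde\rho-2\sigma)_+$,
\[ \tilde Q(\Psi(Y))\geq m-\tfrac14\big(\tr(\sigma TT^*)+r\tr(\tilde\rho T^*T)\big)\geq\tfrac12m-\tfrac14r\|T\|_\infty^2\tilde f(2). \]
On the other hand, $\Psi(Y)=(\tilde\rho-\sigma)-\Psi(Z)$, so $\tilde Q(\Psi(Y))\leq2\tilde Q(\tilde\rho-\sigma)+2z_r$. Together, these give
\begin{equation}\label{eq:m}
m\leq4\tilde Q(\tilde\rho-\sigma)+4z_r+\tfrac9{32}pq\tilde f(2).
\end{equation}

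\emph{Step 4: returning to the input.} We have $\rho-\sigma=\E_0(Y)+\E_0(Z)$, and $Q\leq2Q_0$ because $\rho\geq\sigma/2$. By (b) and $\Psi\E_0=\Psi$, we have $Q_0(\E_0(Y))\leq Km$. Equations \eqref{eq:Z} and \eqref{eq:m} now give
\begin{equation}\label{eq:pointwise}
Q(\rho-\sigma)\leq4Km+2z_r\leq K\Big(16\tilde Q(\tilde\rho-\sigma)+18z_r+\tfrac98pq\tilde f(2)\Big).
\end{equation}
Both error terms are integrable in $r$. By Equation \eqref{eq:tails}, the substitution $u=2/\sqrt r$, and $4/\ln2<6$,
\[ \int_0^1z_r\,dr\leq4\kappa^2\tilde f(2)+2\kappa\int_2^\infty\tilde f(u)\frac{du}u\leq6\kappa^2\tilde D,\qquad\int_0^1pq\tilde f(2)\,dr=8\kappa^2\tilde f(2)\leq12\kappa^2\tilde D . \]
Finally, $Q^r_{\sigma,\rho}$ is non-increasing in $r$, and the measure $dr/(1+r)^2$ gives equal mass to $(0,1)$ and $(1,\infty)$. The interval $(0,1)$ therefore contributes at least half of the integral in Equation \eqref{eq:LR}. Integrating Equation \eqref{eq:pointwise} over this interval yields
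\[ D(\rho\|\sigma)\leq2K\big(16+108\kappa^2+13.5\kappa^2\big)\tilde D\leq275K\kappa^2\tilde D .\qedhere \]
\end{proof}

\subsection{Self-restricting Noise at All Times}
\begin{theorem}[Technical Version of Theorem \ref{thm:intro}]\label{thm:main}
In finite dimension, let $\E_0$ be a conditional expectation with a full-rank fixed density. Let $\S$ be a Lindbladian with $\S\E_0=\E_0\S=0$ and GNS gap at least $g$. Let $H[t]$, $\Phi^t$ and $v$ be as at the start of Section \ref{sec:main}. Let $\sigma$ be undamped, let $\rho\in\F_0$ be a density, and set
\[ \hat D_t:=D(\E_0\Phi^t(\rho)\|\Phi^t(\sigma))\leq D(\Phi^t(\rho)\|\Phi^t(\sigma)). \]
The following hold for every $t>0$.
\begin{enumerate}
\item With $\eta=2v^2t/g$, we have $\hat D_t\geq\big(1-9\eta-8\eta\ln(1+1/\eta)\big)D(\rho\|\sigma)$.
\item If $g\geq4v$, then $\hat D_t\geq10^{-3}e^{-3\lambda_*t/2}D(\rho\|\sigma)$, where $\lambda_*=g-\sqrt{g^2-16v^2}\leq16v^2/g$.
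\item If $g\geq4v$ and $\rho\leq C\sigma$, then $\hat D_t\geq(2C)^{-1}e^{-\lambda_*t}D(\rho\|\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality in the definition of $\hat D_t$ is data processing under $\E_0$. By Lemma \ref{lem:coupling}, $\Phi^t(\sigma)=R^t(\sigma)$. Unitary invariance then gives $\hat D_t=D(\Psi_t(\rho)\|\sigma)$, so part 1 is Lemma \ref{lem:short}.

For part 2, apply Proposition \ref{prop:reverse} to $\Psi_t$. Proposition \ref{prop:cp} gives hypothesis (a) with $\kappa=e^{2\mu(v)t}$, since $\Ad_{w^{-1}}(\sigma)\leq\kappa\sigma$ is equivalent to $\|\sigma^{-1/2}w^{-1}\sigma^{1/2}\|_\infty^2\leq\kappa$. Corollary \ref{cor:L2} gives hypothesis (b) with $K=e^{\lambda_*t}$. By Equation \eqref{eq:mu}, $\mu(b)/b^2$ is increasing, so $4\mu(v)\leq\mu(2v)=\lambda_*/2$. Hence $K\kappa^2\leq e^{3\lambda_*t/2}$.

For part 3, note that $\Psi_t(\rho)\leq C\sigma$. Combine Equation \eqref{eq:bkm} with Corollary \ref{cor:L2} for $Y=\rho-\sigma$.
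\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Take $g=\lambda_0/2$, as Lemma \ref{lem:gap} permits. Absorbing the auxiliary system into the original one changes neither $g$ nor $v$. If $\E(\rho)$ has full rank, then it is undamped, because $\Phi^t\E=\E\Phi^t=\E_0\E\Phi^t$. Apply Theorem \ref{thm:main} to the pair $\E_0(\rho),\E(\rho)$, with $C=C_{cb}(\E_0\|\E)$.

For general $\rho$, apply this case to $(1-\epsilon)\rho+\epsilon\omega$, where $\omega$ is a full-rank density fixed by $\E$. Both arguments of $D_t$ are then mixed with the same density $\Phi^t(\omega)$. By joint convexity and lower semicontinuity, the resulting relative entropies converge to $D_t$ and $D_0$ as $\epsilon\to0$.
\end{proof}

\begin{rem}\label{rem:unital}
For a unital QMS, $\E$ and $\E_0$ are trace-symmetric conditional expectations \cite{LaR}. The evolution preserves the Hilbert--Schmidt norm on the range of $\E$, so $\re\langle Y,\S(Y)\rangle=0$ there. By Lemma \ref{lem:gap}, this range lies in $\F_0$. Hence $\E\E_0=\E_0\E=\E$, and Theorem \ref{thm:intro} needs no further assumption on $\E$.
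\end{rem}

The same estimates limit the constants in finite-timescale decay theorems such as \cite[Theorem 1.2]{LaR}.
\begin{cor}
Under the hypotheses of Theorem \ref{thm:intro}, let $\E\neq\E_0$ and $\lambda_0\geq8v$. If $\tau>0$ and $D(\Phi^\tau(\rho)\|\Phi^\tau\E(\rho))\leq\epsilon_\tau D(\rho\|\E(\rho))$ for all $\rho$, then $\epsilon_\tau\geq e^{-\lambda_*\tau}$.
\end{cor}
\begin{proof}
Choose a Hermitian $X\neq0$ in the range of $\E_0-\E$ and a full-rank density $\sigma=\E(\sigma)$. For small $\theta$, the density $\rho=\sigma+\theta X$ lies in $\F_0$ and has $\E(\rho)=\sigma$. Data processing gives $D(\Psi_\tau(\rho)\|\sigma)\leq\epsilon_\tau D(\rho\|\sigma)$. Letting $\theta\to0$ yields $\|\Psi_\tau(X)\|_\sigma^2\leq\epsilon_\tau\|X\|_\sigma^2$, and Corollary \ref{cor:L2} applies.
\end{proof}

\section{Examples and Applications}
Here $X,Y,Z$ denote Pauli matrices.

\begin{exam}[Optimality for a Driven, Dephased Qubit]\label{ex:qubit}
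Let $\E_0$ be the pinching to the $Z$ basis, let $\S=g(\Id-\E_0)$, and let $H=vX$. The conditional variance in Equation \eqref{eq:v} is $v^2$, and $\E(\rho)=\id/2$.

We first check the known fact that $\S$ has $\lambda_0$-CMLSI with $\lambda_0=2g$. For full-rank $\rho$ on any extension, let $W=\rho-\E_0(\rho)$ and $F(\theta)=D(\E_0(\rho)+\theta W\|\E_0(\rho))$. Conjugation by $Z$ shows that $F$ is even. Its second derivative $\|W\|^2_{\E_0(\rho)+\theta W}$ is even and convex, and hence non-decreasing on $[0,1]$. Taylor's formula gives $F(\theta)\leq\theta^2F(1)$, which is the claim when $\theta=e^{-gt}$. Other inputs follow by continuity.

Starting from $|0\rangle\langle0|$, the nonzero Bloch coordinates obey
\[ \dot z=2vy,\qquad\dot y=-2vz-gy,\qquad z(0)=1,\quad y(0)=0 . \]
The decay exponents are $(g\pm\sqrt{g^2-16v^2})/2$. This has three consequences.
\begin{itemize}
\item If $\lambda_0\geq8v$, Equation \eqref{eq:bkm} gives $D_t\leq y^2+z^2=O((1+t)^2e^{-\lambda_*t})$. Any bound $D_t\geq ce^{-\lambda t}D_0$ with $c>0$ that holds for all $t$ therefore has $\lambda\geq\lambda_*$.
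\item If $\lambda_0<8v$, then $z$ vanishes at a finite time, where $\hat D_t=0$. The threshold $g\geq4v$ in Theorem \ref{thm:main} therefore cannot be lowered. We make no such claim for the unprojected quantity $D_t$.
\item If $\lambda_0\to\infty$ with $v$ and $s=v^2t/\lambda_0$ fixed, then $y\to0$ and $z\to e^{-8s}$. Hence
\[ \frac{D_t}{D_0}\to1-\frac1{\ln2}\,h\Big(\frac{1-e^{-8s}}2\Big). \]
The loss is asymptotic to $(4/\ln2)\,s\ln(1/s)$ for small $s$, and the ratio is of order $e^{-16s}$ for large $s$. Thus Equation \eqref{eq:combined} has the optimal form, and the logarithm in part 1 of Theorem \ref{thm:intro} is necessary.
\end{itemize}
\end{exam}

\begin{exam}[Spin Chains of Arbitrary Length]
Self-restriction was observed numerically in \cite{LaR} on a four-qubit chain depolarized at one end. Consider that model on $n\geq2$ qubits:
\[ H=2\pi\sum_{j=1}^{n-1}(X_jX_{j+1}+Y_jY_{j+1}),\qquad\S=\gamma(\Id-\E_0),\qquad\E_0(\rho)=\tfrac{\id}2\otimes\tr_1\rho . \]
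Here $g=\gamma$ and $(H-\E_0^*(H))^2=8\pi^2(\id-Z_1Z_2)$. Hence $v^2=8\pi^2$ for every $n$, although $\|H\|_\infty$ grows linearly. If $\gamma\geq8\sqrt2\pi$, Theorem \ref{thm:main} gives
\[ D(\Phi^t(\rho)\|\id/2^n)\geq10^{-3}e^{-192\pi^2t/\gamma}D(\rho\|\id/2^n) \]
for all $n$, all $t$, and all densities $\rho=\E_0(\rho)$. The bound is unchanged if we add any continuous, time-dependent Hamiltonian on qubits $2,\dots,n$, such as one that runs a computation.
\end{exam}

\begin{exam}[Many Noisy Qubits]
Let $k$ qubits depolarize independently at rate $\gamma$, and couple them to a noiseless register by $H=\sum_{j=1}^kZ_j\otimes B_j$, with Hermitian $B_j$ of norm at most $1$. The GNS gap is $\gamma$. Cross terms vanish under $\E_0^*$, so $v^2=\|\sum_jB_j^2\|_\infty\leq k$, whereas $\|H\|_\infty^2$ can equal $k^2$. Suppose the noisy qubits start completely mixed and uncorrelated with the register. By part 1 of Theorem \ref{thm:main}, every state of the register keeps half of its relative entropy to complete mixture up to a time that is an absolute constant times $\gamma/k$.
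\end{exam}

\section{Conclusions and Further Open Problems}
For inputs fixed by the dissipator and an undamped reference state, two numbers suffice to bound the loss of relative entropy: the gap of the dissipator and the conditional variance of the Hamiltonian. When $g\geq4v$, the resulting bound holds at all times and in every finite dimension.

It remains open whether the optimal rate $\lambda_*$ can be reached with an absolute prefactor. The factor $3/2$ comes entirely from the term $\kappa^2$ in Proposition \ref{prop:reverse}. A second question concerns non-unital systems whose steady state is not fixed by the dissipator. Proposition \ref{prop:cp} still applies there, and gives $\|\Phi^t(\rho)-\Phi^t(\omega)\|_1\geq(1-4v^2t/g)\|\rho-\omega\|_1$ for all $\rho,\omega\in\F_0$. Our entropy bounds, however, use an undamped reference state, and we have not extended them to that case.

\begin{thebibliography}{99}
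\bibitem{GJL} L. Gao, M. Junge, and N. LaRacuente. Fisher information and logarithmic Sobolev inequality for matrix-valued functions. \emph{Ann. Henri Poincar\'e} 21, 3409--3478, 2020.
\bibitem{GR} L. Gao and C. Rouz\'e. Complete entropic inequalities for quantum Markov chains. \emph{Arch. Ration. Mech. Anal.} 245, 183--238, 2022.
\bibitem{GJLL} L. Gao, M. Junge, N. LaRacuente, and H. Li. Complete positivity order and relative entropy decay. \emph{Forum Math. Sigma} 13, e31, 2025.
\bibitem{LaR} N. LaRacuente. Self-restricting noise and exponential relative entropy decay under unital quantum Markov semigroups. arXiv:2203.03745.
\bibitem{GGa} L. Gao and J. Guo. Relative entropy decay via BKM coercivity for quantum Markov semigroups. arXiv:2609.15902, 2026.
\bibitem{GGb} L. Gao and J. Guo. Tight entropy contraction beyond detailed balance. arXiv:2609.24953, 2026.
\bibitem{ZCV} P. Zanardi and L. Campos Venuti. Coherent quantum dynamics in steady-state manifolds of strongly dissipative systems. \emph{Phys. Rev. Lett.} 113, 240406, 2014.
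\bibitem{PEPS} V. Popkov, S. Essink, C. Presilla, and G. Sch\"utz. Effective quantum Zeno dynamics in dissipative quantum systems. \emph{Phys. Rev. A} 98, 052110, 2018.
\bibitem{BFNPY} D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, and K. Yuasa. Generalized adiabatic theorem and strong-coupling limits. \emph{Quantum} 3, 152, 2019.
\bibitem{GYSH} Z. Gong, N. Yoshioka, N. Shibata, and R. Hamazaki. Error bounds for constrained dynamics in gapped quantum systems: Rigorous results and generalizations. arXiv:2001.03421, 2020.
\bibitem{CHL} E. A. Carlen, D. A. Huse, and J. L. Lebowitz. Boundary-driven quantum systems near the Zeno limit: steady states and long-time behavior. arXiv:2512.12825, 2025.
\bibitem{LiLu} B. Li and J. Lu. Quantum space-time Poincar\'e inequality for Lindblad dynamics. arXiv:2406.09115, 2024.
\bibitem{BGSW} P. Belzig, L. Gao, G. Smith, and P. Wu. Reverse-type data processing inequality. arXiv:2411.19890, 2024.
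\bibitem{Choi} M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. \emph{Illinois J. Math.} 18, 565--574, 1974.
\bibitem{LR} A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40, 5702--5724, 1999.
\bibitem{Fr} P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum} 7, 1102, 2023.
\bibitem{Wi} M. Wirth. The KMS and GNS spectral gap of quantum Markov semigroups. arXiv:2604.21630, 2026.
\bibitem{GM} S. Gammelmark and K. M{\o}lmer. Fisher information and the quantum Cram\'er--Rao sensitivity limit of continuous measurements. \emph{Phys. Rev. Lett.} 112, 170401, 2014.
\bibitem{AF} R. Alicki and M. Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, L55--L57, 2004.
\bibitem{Win} A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.} 347, 291--313, 2016.
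\bibitem{DR} N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inf. Theory} 55, 2807--2815, 2009.
\end{thebibliography}

\appendix
\section{Strong Damping in Hilbert Space}
The following estimate uses a standard invariant cone argument.

\begin{lemma}\label{lem:hilbert}
Let $P$ be an orthogonal projection on a finite-dimensional Hilbert space, and let $g,b>0$. Let $S$ satisfy $SP=PS=0$ and $\re\langle x,Sx\rangle\geq g\|(1-P)x\|^2$ for all $x$. Let $A[t]$ be continuous and self-adjoint, with $PA[t]P=0$ and $\|A[t]P\|\leq b$. If $\dot x_t=-(S+iA[t])x_t$ and $x_0=Px_0$, then for all $t\geq0$,
\[ \|Px_t-x_0\|\leq\frac{b^2t}g\|x_0\| . \]
If also $g\geq2b$, then $\|Px_t\|\geq e^{-\mu(b)t}\|x_0\|$, with $\mu$ as in Equation \eqref{eq:mu}.
\end{lemma}
\begin{proof}
Write $p=Px_t$ and $q=(1-P)x_t$. Then
\[ \dot p=-iPAq,\qquad\dot q=-Sq-i(1-P)Ap-i(1-P)Aq . \]
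The last term does not contribute to $\re\langle q,\dot q\rangle$, and $\|PA\|=\|AP\|\leq b$. The functions $\|p\|$ and $\|q\|$ are locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:ode}
\|\dot p\|\leq b\|q\|,\qquad\frac d{dt}\|q\|\leq-g\|q\|+b\|p\| .
\end{equation}
(At a positive time where $q=0$ and $\|q\|$ is differentiable, its derivative is zero.) The norm $\|x_t\|$ is non-increasing, so $\|p\|\leq\|x_0\|$. Since $q$ starts at zero, Gr\"onwall's inequality gives $\|q\|\leq b\|x_0\|/g$. Integrating the bound on $\dot p$ proves the first claim.

Now let $g\geq2b$ and $k:=\mu(b)/b$, so that $g-kb=b/k$. By Equation \eqref{eq:ode},
\[ \frac d{dt}\big(\|q\|-k\|p\|\big)\leq-(g-kb)\|q\|+b\|p\|=-\frac bk\big(\|q\|-k\|p\|\big). \]
The quantity in parentheses is non-positive at $t=0$ and therefore stays so. Hence $\frac d{dt}\|p\|\geq-b\|q\|\geq-\mu(b)\|p\|$, which proves the second claim.
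\end{proof}

\end{document}
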